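\documentclass[preprint,aps,amsmath]{revtex4}
\usepackage{amsthm}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{{\mathbb E}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\title{Optimal Modification Factor and Sharp Convergence Time of the Wang-Landau Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how fast the Wang-Landau algorithm can converge in the independent-sampling model of Zhou and Su. With $N$ bins and a logarithmic density of states of range at most $R$, the least number of steps that gives a root-mean-square error $\epsilon$ is $(1+o(1))N(\epsilon^{-2}+\ln R/\ln N)$ as $N\to\infty$ and $\epsilon\to0$, uniformly in $R\ge2$. An explicit rule for the modification factor attains this value. No other way of adapting the weights or analyzing the samples does better without external information. Zhou and Su placed the error of their own feedback rule between $1/t$ and $1/\sqrt t$. We prove that it is of order $1/\sqrt t$, and we find its constant and its limit law.
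\end{abstract}
\maketitle

\section{Introduction}

The Wang-Landau (WL) algorithm \cite{WL} is a standard tool for computing densities of states and free energies. It samples with weights inverse to a running estimate of the density of states, and multiplies the estimate in each visited bin by a modification factor $f$. Much of its appeal is that it can start with no knowledge of a function that spans many orders of magnitude. Its cost therefore has two parts, one for finding the rough shape of this function and one for reducing the statistical error. Both depend on how $f$ is chosen.

The original prescription halves $\ln f$ whenever the histogram is flat. Zhou and Bhatt \cite{ZB} showed that a fixed $f$ leaves an error of order $\sqrt{\ln f}$. Belardinelli and Pereyra \cite{BP} found that repeated halving makes the error saturate, and proposed to end with $\ln f=N/t$, where $N$ is the number of bins and $t$ the number of steps. Zhou and Su \cite{ZS} then asked for the best choice of $f$. They isolated the question in a model where each bin is drawn exactly from the current biased distribution. Maximizing the progress made in one step led them to a feedback rule, in which $\ln f$ is essentially the current squared error. With an expansion about the flat distribution, they bounded the error of this rule from above by $1/\sqrt t$ and from below by $1/t$. They also argued that beating $1/\sqrt t$ requires external information. Their rule itself uses such information, since a simulation does not know its own error.

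Later work has clarified the limit of long times. Liang, Liu and Carroll \cite{LLC} treated the algorithm as a stochastic approximation. Fort {\it et al.} \cite{Fort} proved convergence and a central limit theorem, whose variance for the schedules $c/t$ is smallest at $c=N$. Tan \cite{Tan} and Zhang {\it et al.} \cite{Zhang} derived asymptotically optimal gains within families of stochastic approximation schemes. Dai and Liu \cite{DL} gave a mean-square bound $C/t$ with an unspecified constant that depends on the problem. These works allow correlated samples, which we do not. They do not determine how long it takes to reach the asymptotic regime, and they do not compare the algorithm with all possible competitors.

A noiseless relative of the first part of the cost has appeared in work on language models. There one recovers hidden scores by adding an arbitrary bias vector and observing which score is largest. Morris {\it et al.} \cite{Morris} used binary search, and Carlini {\it et al.} \cite{Carlini} searched many coordinates at once and gave a lower bound by counting the possible answers. The WL algorithm has less to work with. Its answers are random, and it controls only one number, which is added to whichever bin happens to be drawn.

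In this paper we solve the optimization problem of Ref.~\onlinecite{ZS} to leading order, in the same model. Suppose that the logarithm of the density of states has range at most $R$. We show that the least number of steps needed for a root-mean-square error $\epsilon$ is
\begin{equation}\label{main}
N\left(\frac1{\epsilon^2}+\frac{\ln R}{\ln N}\right)
\left[1+O\left(\epsilon+\frac{\ln\ln 8N}{\ln N}\right)\right],
\end{equation}
with an absolute implied constant. The upper bound uses the ordinary WL update and no external information. The lower bound holds for every way of adapting the weights and processing the record of visited bins, and shows that the two parts of the cost add. In particular, when $R$ is polynomial in $N$, a bounded number of samples per bin gives any fixed accuracy.

In Sec.~\ref{sec2} we describe the model and construct the stages of the rule. In Sec.~\ref{sec3} we prove the upper and lower bounds, and then find the exact behavior of the feedback rule of Ref.~\onlinecite{ZS}. Section~\ref{sec4} discusses the results and their scope.

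\section{Optimal modification factor}
\label{sec2}

Let $g_i>0$, $i=1,\dots,N$, be the density of states and $\bar g_i(t)$ its estimate, with $\bar g_i(0)=1$. Following the deposition picture of Ref.~\onlinecite{ZS}, we call $x_i=\ln(\bar g_i/g_i)$ the {\it height} of bin $i$, and $\max x_i-\min x_i$ the {\it width}. All that is known about $g$ is that the initial width is at most $R$. At each step a bin $I$ is drawn with conditional probabilities
\begin{equation}
p_i=\frac{e^{-x_i}}{\sum_j e^{-x_j}},
\end{equation}
and its height is raised by the {\it lift} $\gamma=\ln f\ge0$. With $y=1-1/f$, and a prime for values after the step,
\begin{equation}\label{update}
p_i'=\frac{p_if^{-\delta_{iI}}}{1-yp_I}.
\end{equation}
A {\it rule} chooses $f$ before each draw. It may use $N$, $R$, the target accuracy, the bins drawn earlier, and independent random numbers.

Write $\av a=N^{-1}\sum_ia_i$ and $z_i=x_i-\av x$. Since the normalization of $\bar g$ is irrelevant, we measure the error by $V=\av{z^2}$. Reference~\onlinecite{ZS} uses $S=\sum_i(p_i-1/N)^2$. For fixed $N$, the ratio $NS/V$ tends to one as $p$ approaches the flat distribution. We also put $Q=\sum_ip_i^2=S+1/N$. The symbol $\E_t$ denotes the conditional expectation over the next draw, and $\E[X;G]=\E[X{\bf 1}_G]$. Unless stated otherwise, $C$ and $c$ are absolute positive constants that may change from line to line.

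Our rule has three stages. A search removes nearly all of the initial width, a short intermediate stage brings typical errors down to order one, and a $1/t$ schedule finishes the work. We begin with the last stage, because it fixes what the others must deliver. Define
\begin{equation}
r_i=\frac1{Np_i},\qquad W=\av r-1,\qquad \Phi=\av{(r-1)_+^3}.
\end{equation}
Exponential potentials of this general kind are familiar from balanced allocation \cite{PTW}. The advantage of $W$ here is that it obeys an exact one-step identity at any distance from the flat distribution.

\begin{lemma}\label{refine}
There is an absolute integer $n_0\ge2$ with the following property. Suppose that at some time $\E[\Phi;G]\le M$, where $M\ge2$ and the event $G$ is already decided. Make $\lceil n_0N\ln M\rceil$ steps with $y=1/n_0$. Then reset the clock to $s=n_0N$, and use $y=N/s$ at time $s$. For every $s\ge n_0N$,
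\begin{equation}\label{finite}
\E[V(s);G]\le\frac{N-1}{s}\left(1+C\sqrt{N/s}\right).
\end{equation}
\end{lemma}

\begin{proof}
Since $\av{1/r}=1$, we have $W=\av{(r-1)^2/r}$ and $NS=\av{(r-1)^2/r^2}$. Also $\ln r_i$ differs from $x_i$ by a constant, and $\ln^2r\le r+1/r-2$. Hence
\begin{equation}\label{compare}
V\le W,\qquad W-NS=\av{(r-1)^3/r^2}\le\Phi .
\end{equation}
Equation~(\ref{update}) gives $r_i'=r_i(1-yp_I)f^{\delta_{iI}}$, so that $\E_tr_i'=r_i(1-yQ)+(f-1)(1-yp_i)/N$. Averaging over $i$, we obtain
\begin{eqnarray}
\E_tW'&=&W-\frac yN\left[W+NS(1+W)\right]+\frac{N-1}{N^2}\frac{y^2}{1-y}\nonumber\\
&\le&\left(1-\frac{2y}N\right)W+\frac yN\Phi+\frac{N-1}{N^2}\frac{y^2}{1-y}.\label{Wstep}
\end{eqnarray}

To control $\Phi$, let $\phi(r)=(r-1)_+^3$, fix $i$, and write $r=r_i$. Then
\[
\E_t\phi(r')=\sum_lp_l\,\phi\big(r(1-yp_l)\big)
+p_i\left[\phi\big(fr(1-yp_i)\big)-\phi\big(r(1-yp_i)\big)\right].
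\]
Since $r(1-yp_l)=(1-p_l)r+p_lr/f$, convexity bounds the sum by $\phi(r)-Q[\phi(r)-\phi(r/f)]$. The last bracket is at most $\phi(fr)-\phi(r)$, because $\phi(fu)-\phi(u)$ is nondecreasing in $u$. With $Q\ge1/N$ and $p_i=1/(Nr)$, this gives
\begin{equation}\label{convex}
N\left[\E_t\phi(r')-\phi(r)\right]\le\frac{\phi(fr)-\phi(r)}r+\phi(r/f)-\phi(r).
\end{equation}
Let $y\le1/2$ and $b=f-1$, so that $b\le y+2y^2\le 2y$. For $r<1$ the right side of Eq.~(\ref{convex}) is at most $8y^3$. For $r=1+a\ge1$ it is at most
\[
3a^2b+3arb^2+r^2b^3-3a^2ry+3ar^2y^2\le-3ya^3+Cy^2(a+a^3)+Cy^3 .
\]
Young's inequality bounds the term $Cy^2a$ by $ya^3/2+C'y^{5/2}$. If $n_0$ is large enough, it follows that for all $y\le1/n_0$,
\begin{equation}\label{Phistep}
\E_t\Phi'\le\left(1-\frac{2y}N\right)\Phi+\frac{Cy^{5/2}}N .
\end{equation}

Write $\Phi_s$ and $W_s$ for the expectations restricted to $G$. By Eq.~(\ref{Phistep}), the steps with constant $y$ leave $\Phi_{n_0N}\le C$. Since $W\le1+\Phi$, also $W_{n_0N}\le C$. Now put $y=N/s$ in Eqs.~(\ref{Phistep}) and (\ref{Wstep}), and multiply by $s(s-1)$:
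\begin{eqnarray*}
s(s-1)\Phi_{s+1}&\le&(s-1)(s-2)\Phi_s+CN^{3/2}s^{-1/2},\\
s(s-1)W_{s+1}&\le&(s-1)(s-2)W_s+s\Phi_s+(N-1)(1+2N/s).
\end{eqnarray*}
Summing the first line gives $\Phi_s\le C(N/s)^{3/2}$. Summing the second then gives $(s-1)(s-2)W_s\le(N-1)s+CN^{3/2}s^{1/2}$. Equation~(\ref{finite}) follows from Eq.~(\ref{compare}).
\end{proof}

One can always take $M=e^{3R}$ at time zero, but the preparation then costs of order $NR$ steps. To shorten it we use large lifts, which make the draws nearly deterministic. For $\Lambda\ge1$, call a draw {\it regular} if $x_I\le\min_ix_i+\Lambda$. Whatever the past, a draw is irregular with probability at most $Ne^{-\Lambda}$. The next lemma is the original halving idea of Wang and Landau, on a fixed timetable.

\begin{lemma}\label{halve}
Suppose that a set of $q$ bins has width at most $\rho$, where $\rho\ge2$. There is a fixed list of $2q\lceil\log_2\rho\rceil$ lifts, each at most $\rho+\Lambda$, which reduces this width to at most $3\Lambda$ if all draws are regular and fall in the set.
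\end{lemma}

\begin{proof}
Make $2q$ steps with $\gamma=\rho/2$. While the width exceeds $\gamma+\Lambda$, the greatest height in the set does not change, so each step reduces $\sum_i(\max_j x_j-x_i)$ by $\gamma$. This sum starts below $q\rho$, so the width reaches $\gamma+\Lambda$ or less within $2q$ steps. Further regular draws preserve that bound. Now repeat with $\rho$ replaced by $\rho/2+\Lambda$. After $j$ repetitions the bound is at most $2^{-j}\rho+2\Lambda$.
\end{proof}

Halving all the bins costs of order $N\ln R$ steps, which is too many by a factor $\ln N$. We therefore halve only a small group, and use its members as the marks of a ruler for the others.

Call a block of $N$ steps a {\it sweep} if each of its lifts exceeds the width at the start of the block by more than $\Lambda$. If the draws are regular, a sweep draws every bin exactly once. Moreover, the heights at its start satisfy
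\begin{equation}\label{order}
x_i\le x_j+\Lambda\quad\mbox{whenever $i$ is drawn before $j$.}
\end{equation}
If the record of visited bins ever contradicts the description of a stage, the rule sets $f=1$ for the rest of that stage. Thus the bounds on the numbers and sizes of lifts below hold for all histories.

\begin{lemma}\label{search}
Let $R\ge2$, let $m\ge2$ be an integer with $q=2m-2\le N$, and put $k_*=\lceil\ln(2R)/\ln m\rceil$. There is a rule with at most $(k_*+2)N+2q\lceil\log_2R\rceil$ steps, and lifts at most $(NR\Lambda)^C$, which reduces the width from $R$ to at most $19k_*\Lambda$ if all draws are regular.
\end{lemma}

\begin{proof}
Say that the heights form an $(L,d)$ ruler if, measured from some level that need not be known, they satisfy the following conditions.
\begin{itemize}
\item[(a)] All heights lie in $[-d,L+d]$.
\item[(b)] There are $m-1$ known bins, the marks, of which the $j$th is within $d$ of $jh$, where $h=L/m$.
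\item[(c)] At least $m-1$ bins have height at least $L-d$.
\end{itemize}

We first build a $(2R,3\Lambda)$ ruler. Measure heights from the initial minimum. Let $\Gamma$ be the sum of the list in Lemma~\ref{halve} for $q$ bins and $\rho=R$, and put $H=2R+\Gamma+5\Lambda$. Make $N-q$ steps with lift $H$, which draw distinct bins, and then apply the list. The other $q$ bins stay at or below $R+\Gamma$, so they receive all these draws. They end with width at most $3\Lambda$ and mean $b+\Gamma/q$, where $b\in[0,R]$ is their initial mean. Make $q$ more steps, the $j$th with lift
\[
H-R-\Gamma/q+2R\min(j,m)/m .
\]
These lifts exceed $4\Lambda$, so each of the $q$ bins is drawn once. Measured from the level $H+b-R$, the $j$th lands within $3\Lambda$ of $2R\min(j,m)/m$, while the first $N-q$ bins lie in $[0,2R]$. This is the required ruler.

Now consider a sweep that starts from an $(L,d)$ ruler. If a bin is drawn after exactly $k$ marks, its height $x$ satisfies
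\begin{equation}\label{locate}
kh-d-\Lambda\le x\le(k+1)h+d+\Lambda .
\end{equation}
Indeed, for $k\ge1$ some mark of index at least $k$ has been drawn earlier, and for $k\le m-2$ some mark of index at most $k+1$ has not. Equation~(\ref{order}) gives the bounds in these cases, and (a) gives them in the others.

As long as $h>2d+\Lambda$, use the following sweep. In the first $N-m+1$ steps the lift is $3L-kh$, where $k$ is the number of marks drawn so far in the sweep. In the $j$th of the last $m-1$ steps it is $2L+jh/m$. All lifts are at least $2L>L+2d+\Lambda$, as required. We claim that the result is an $(h,d+\Lambda)$ ruler, measured from a level higher by $3L$.

The bins in (c) lie more than $\Lambda$ above every mark, so all marks are drawn in the first $N-m+1$ steps. By Eq.~(\ref{locate}), every bin drawn in those steps lands in $3L+[-d-\Lambda,h+d+\Lambda]$. The marks are more than $\Lambda$ apart and are therefore drawn in order. Each lands within $d$ of $3L+h$, which gives the new condition (c). Next consider one of the last $m-1$ bins drawn. Some bin in (c) is drawn no later than it, so its height lies in $[L-d-\Lambda,L+d]$. The $j$th such bin thus lands within $d+\Lambda$ of $3L+jh/m$. Taking these bins as the new marks proves the claim.

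Each such sweep divides $L$ by $m$, so after at most $k_*$ of them we have $h\le2d+\Lambda$ and $d\le(k_*+3)\Lambda$. Make one last sweep, with lift $2L+2d+2\Lambda-kh$ at every step. By Eq.~(\ref{locate}), the final width is at most $h+2d+2\Lambda\le4d+3\Lambda\le19k_*\Lambda$.
\end{proof}

Regularity requires $\Lambda$ to be at least of order $\ln N$. Passing directly from Lemma~\ref{search} to Lemma~\ref{refine} would therefore cost of order $N\ln N$ steps or more, which can exceed Eq.~(\ref{main}). The intermediate stage avoids this loss by averaging the noise over the bins.

\begin{lemma}\label{polish}
Let $N$ exceed an absolute constant $N_0$, and let the width be at most $N^{1/5}$. There is a rule with $18N$ steps and lifts at most $N^2$, after which $\E[\Phi;G]\le C$ for an event $G$ of probability at least $1-\exp(-N^{1/5})$. The event $G$ depends only on these steps and on auxiliary random variables.
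\end{lemma}

\begin{proof}
Put $L=\Lambda=N^{1/4}$ and $H=4L$. From any heights of width at most $2L$, make a sweep whose $j$th lift is $jH$. Successive bins are then at least $2L$ apart, so regular draws repeat the same order in a second sweep. The bin $i$ that comes $j$th is now known in advance. Lift it by $(2N-j)H+v_i$, where $v\in[0,3L]^N$ may depend on the first sweep. Up to a common constant, this double sweep reads an order and then adds $v$ to the heights.

In the first sweep, a draw conditioned on not repeating a bin selects among the remaining bins with weights $e^{-x_i}$. Sampling without replacement with these weights produces the increasing order of the numbers $x_i+\ln\xi_i$, where the $\xi_i$ are independent exponential variables of mean one. This is the classical exponential race \cite{Yellott}. We may therefore couple nine double sweeps, step by step, to an ideal experiment in which every reading has exactly this form, with fresh variables $\xi_i$, and every shift succeeds. The coupling fails with probability at most $18N^2e^{-L}$. We now work in the ideal experiment, and let $x$ and $z$ refer to the start of the stage.

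Choose independent offsets $u_i$ uniformly in $[0,L)$, and let $\tilde u_i=(u_i+L/2)\bmod L$. The first double sweep installs the heights $x+u$. The next four take readings at $x+u$, and the last four take readings at $x+\tilde u$. The change of offsets is made at the end of the fifth. All these heights have width at most $2L$.

Consider a reading at $x+u$; those at $x+\tilde u$ are treated in the same way. Let $k_i$ be the number of bins that precede $i$, and put
\[
a_i=x_i+\ln\xi_i,\qquad \hat z_i=Lk_i/N-u_i .
\]
Except with probability $2Ne^{-L/16}$, all $|\ln\xi_j|\le L/16$, and then $a$ has width at most $L/4$. Since $\E\ln\xi_j=-0.577\ldots$, Chernoff's bound gives $|\av{\ln\xi}|\le1$ except with probability $2e^{-cN}$. Condition on such an $a$ and on a value $u_i\in[L/4,3L/4]$. The bins $j\ne i$ then precede $i$ independently, with probabilities $(a_i-a_j+u_i)/L$. Hence $\hat z_i$ has conditional mean $a_i-\av a-u_i/N$. By Hoeffding's inequality it is within $1/2$ of this mean, except with probability $2e^{-\sqrt N/2}$. Outside these exceptions,
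\begin{equation}\label{reading}
|\hat z_i-z_i-\ln\xi_i|\le2 .
\end{equation}
Let $G$ be the event that the coupling succeeds and that Eq.~(\ref{reading}) holds in every reading, for every bin whose offset lies in $[L/4,3L/4]$. A union bound gives the stated probability for large $N$.

For each $i$, one of $u_i$ and $\tilde u_i$ lies in $[L/4,3L/4]$. Let $z_i^*$ be the largest of the four corresponding values of $\hat z_i$. Use the last shift to install the heights $x_i-z_i^*$, up to a constant. On $G$ these are within $2$ of $-\ln Y_i$, again up to a constant, where the $Y_i$ are independent and each is the maximum of four exponential variables. Thus $r_i\le e^4\av Y/Y_i$, and
\[
\E[\Phi;G]\le e^{12}\,\E\left[\av{Y^3}\av{Y^{-3}}\right]\le e^{12}\left(1+\E Y_1^3\;\E Y_1^{-3}\right).
\]
The right side is finite because $P(Y_1\le s)\le s^4$.
\end{proof}

\section{Asymptotic behavior with the optimal $f$}
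\label{sec3}

We compare the rule with a much larger class of methods. A {\it strategy} may replace $\bar g$ after every draw by any positive vector computed from the bins drawn so far and from independent random numbers. This includes bin-dependent factors, momentum, averaging of iterates, and any final reweighting of the histogram.

Let $T_{\rm WL}$ be the least $t$ for which some rule gives $\E V(t)\le\epsilon^2$ for every $g$ of initial width at most $R$. Define $T_{\rm any}$ in the same way for strategies, so that $T_{\rm any}\le T_{\rm WL}$. Put
\[
K=\frac{\ln R}{\ln N},\qquad \delta_N=\frac{\ln\ln 8N}{\ln N}.
\]

\begin{theorem}\label{thm1}
For all $N\ge2$, $R\ge2$ and $0<\epsilon\le1/2$,
\begin{eqnarray}
T_{\rm WL}&\le&\frac{N-1}{\epsilon^2}+(1+C\delta_N)NK+\frac{CN}{\epsilon},\label{upper}\\
T_{\rm any}&\ge&\max\left\{\frac{N-1}{\epsilon^2},\ \left(1-\frac C{\ln N}\right)N\left(\frac1{\epsilon^2}+K\right)\right\}-CN.\label{lower}
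\end{eqnarray}
In particular, both $T_{\rm WL}$ and $T_{\rm any}$ are given by Eq.~(\ref{main}). For fixed $N$ and $R$, both are asymptotic to $(N-1)/\epsilon^2$ as $\epsilon\to0$.
\end{theorem}

\subsection{Upper bound}

We join the stages of Sec.~\ref{sec2}. To handle the events on which a stage fails, note that a step increases the width by at most its lift. The final value of $\sqrt V$ is therefore at most the width at any earlier time plus the sum of all later lifts.

We first describe how to finish from a width known to be at most $\rho$, where $\rho\ge2$. Put $B=N\rho/\epsilon$. There are two cases.
\begin{itemize}
\item[(i)] If $N>N_0$ and $\rho/\epsilon\le N^{1/5}$, apply Lemma~\ref{polish}, and take $M=C$.
\item[(ii)] Otherwise apply Lemma~\ref{halve} to all bins, with $\Lambda=\Lambda_2=C_2\ln B$. Let $G$ be the event that these draws are regular. On $G$ every $r_i\le e^{3\Lambda_2}$, so we take $M=e^{9\Lambda_2}$.
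\end{itemize}
In either case continue with Lemma~\ref{refine} until $s=\lceil(N-1)\epsilon^{-2}+C_3N/\epsilon\rceil$. For a large enough constant $C_3$, Eq.~(\ref{finite}) gives $\E[V;G]\le\epsilon^2-\epsilon^3$.

In case (i) we have $1/\epsilon\le N^{1/5}$, so the complement of $G$ contributes at most $N^C\exp(-N^{1/5})$ to $\E V$. This is below $\epsilon^3/2$ if $N_0$ is large. In case (ii) the number of steps and all the lifts are at most $(B\Lambda_2)^C$, with $C$ independent of $C_2$. The complement of $G$ then contributes at most $(B\Lambda_2)^Ce^{-\Lambda_2}$, which is below $\epsilon^3/2$ if $C_2$ is large. We fix these constants. The finishing procedure achieves $\E V\le\epsilon^2-\epsilon^3/2$, and its lifts sum to at most $B^C$. Its length is at most $(N-1)\epsilon^{-2}+CN/\epsilon$, plus $CN\ln B$ in case (ii).

It remains to supply $\rho$. Take $\Lambda=\Lambda_1=C_1\ln(NR/\epsilon)$. For $N>N_0$, begin with Lemma~\ref{search} and $m=\lfloor N/\ln^2N\rfloor$. Then $k_*\le2+(1+C\delta_N)K$ and $2q\lceil\log_2R\rceil\le CN(1+K/\ln N)$. The search thus takes at most
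\[
(1+C\delta_N)NK+CN
\]
steps. For $N\le N_0$, begin instead with Lemma~\ref{halve} on all bins, whose length obeys the same bound. In both cases regular draws leave a width at most $\rho=C(K+1)\Lambda_1$, and we finish as above. The event that some draw of the search is irregular contributes at most $(NR\Lambda_1/\epsilon)^Ce^{-\Lambda_1}$ to $\E V$, with $C$ independent of $C_1$. This is below $\epsilon^3/2$ if $C_1$ is large. Altogether $\E V\le\epsilon^2$.

Finally we bound the extra length in case (ii). Let $n=K+1/\epsilon\ge2$, so that $\rho/\epsilon\le Cn^3\ln N$. In case (ii) either $N\le N_0$ or $N^{1/5}<Cn^3\ln N$. Each implies $\ln N\le C\ln n$, and hence
\[
\ln B\le C\ln n\le Cn/\ln N\le C(\delta_NK+1/\epsilon).
\]
This proves Eq.~(\ref{upper}).

\subsection{Lower bound}

Separate bounds for the search and for the statistical error would give only the larger of the two costs. To obtain their sum, we split each step into the portions $1-Q$ and $Q$. We show that the first must pay for the statistical error and the second for the search.

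Fix a strategy with $t$ steps. Let the numbers $\theta_i=\ln g_i$ be independent, with density $\lambda(\theta)=(2/R)\sin^2(\pi\theta/R)$ on $[0,R]$. Expectations now include this prior, and $\E V(t)$ is at most the worst-case mean-square error. We may assume that it is finite.

The first estimate is the van Trees inequality \cite{GL}, whose proof is short here. Given the random numbers of the strategy, the logarithmic derivative in $\theta_i$ of the joint density of $\theta$ and the draws is
\[
\sigma_i=\frac{\lambda'(\theta_i)}{\lambda(\theta_i)}+\sum_{s<t}\left[\delta_{iI_s}-p_i(s)\right].
\]
Given $\theta$, the terms of the sum are martingale differences. Since $\int\lambda'^2/\lambda=4\pi^2/R^2$,
\[
\sum_i\E\sigma_i^2=\frac{4\pi^2N}{R^2}+\sum_{s<t}\E[1-Q(s)].
\]
For a fixed record of draws, $\partial z_i(t)/\partial\theta_i=-(1-1/N)$. As $\lambda$ vanishes at both endpoints, integration by parts gives $\E[z_i(t)\sigma_i]=1-1/N$. Summing over $i$ and applying the Cauchy-Schwarz inequality, we find
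\begin{equation}\label{trees}
\sum_{s<t}\E[1-Q(s)]\ge\frac{(N-1)^2}{N\,\E V(t)}-\frac{4\pi^2N}{R^2}.
\end{equation}
Because $Q\ge1/N$, it follows for every $R>0$ and every $t$ that
\begin{equation}\label{sqrtt}
\E V(t)\ge\frac{N-1}{t+8\pi^2N/R^2}.
\end{equation}
This proves the first bound in Eq.~(\ref{lower}).

The second estimate refines the idea of counting answers \cite{Carlini}, by charging only for draws that are won by a wide margin. Suppose that $R\ge2$ and $\E V(t)\le\epsilon^2$. Realize $I_s$ as the index that minimizes $x_j(s)+\ln\xi_{j,s}$, with independent exponential variables $\xi_{j,s}$ of mean one. Call a draw {\it decisive} if the winner is below all its competitors by more than $\ln N$. The conditional probability that bin $i$ wins decisively is
\[
\frac{p_i/N}{1-p_i+p_i/N}
=p_i^2+\frac{p_i(1-p_i)\left[(1+p_i)/N-p_i\right]}{1-p_i+p_i/N}\le p_i^2+\frac{p_i}N .
\]
If $J_i$ is the number of decisive wins of bin $i$, then
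\begin{equation}\label{decisive}
\sum_i\E J_i\le\sum_{s<t}\E Q(s)+\frac tN .
\end{equation}

Fix $i$. Condition on all $\theta_j$ with $j\ne i$, on all $\xi_{j,s}$, and on the random numbers of the strategy. Apart from ties, which have probability zero, bin $i$ wins at step $s<t$ exactly when $\theta_i$ exceeds
\[
w_s=\ln\bar g_i(s)+\ln\xi_{i,s}-\min_{j\ne i}\left[x_j(s)+\ln\xi_{j,s}\right].
\]
It wins decisively when $\theta_i>w_s+\ln N$. Define also
\[
w_t=\ln\bar g_i(t)-\frac1{N-1}\sum_{j\ne i}x_j(t)=\theta_i+\frac N{N-1}z_i(t).
\]
When $i$ loses, the identity of the winner is determined by the earlier record and the conditioned variables. By induction, each $w_s$ with $s\le t$ is therefore determined by the binary word that lists the wins and losses of $i$ before time $s$.

Suppose that $|z_i(t)|\le\frac12\ln N$ and $J_i\le k$, for some real $k\ge0$. There is then a first $s\le t$ with $|\theta_i-w_s|\le\ln N$. Every win of $i$ before this time is decisive, so the word that determines $w_s$ contains at most $k$ wins. The number of such words of length at most $t$ is no more than
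\[
\sum_{s\le t}\sum_{j}\binom sjN^{k-j}=N^k\sum_{s\le t}(1+1/N)^s\le2N^{k+1}e^{t/N}.
\]
Each word confines $\theta_i$ to an interval of length $2\ln N$, and $\lambda\le2/R$. Removing the conditioning and using Markov's inequality for $z_i^2$, we obtain
\[
P(J_i\le k)\le\frac{4\,\E z_i(t)^2}{\ln^2N}+\frac{8N^{k+1}e^{t/N}\ln N}R .
\]
Choose $k=K-2-t/(N\ln N)$, so that the last term equals $8\ln N/N$. If $k\ge0$, the average of $P(J_i\le k)$ over $i$ is at most $C/\ln N$, and consequently
\[
\sum_i\E J_i\ge Nk-CNK/\ln N .
\]
This inequality is trivial if $k<0$. Combining it with Eq.~(\ref{decisive}) gives
\begin{equation}\label{searchcost}
\sum_{s<t}\E Q(s)\ge\left(1-\frac C{\ln N}\right)NK-2N-\frac t{\ln N}-\frac tN .
\end{equation}
We now add Eqs.~(\ref{trees}) and (\ref{searchcost}). The terms in $Q$ cancel, leaving
\[
\left(1+\frac1{\ln N}+\frac1N\right)t\ge\frac{N-2}{\epsilon^2}+\left(1-\frac C{\ln N}\right)NK-CN .
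\]
This proves the second bound in Eq.~(\ref{lower}), and completes the proof of Theorem~\ref{thm1}.

The bound (\ref{sqrtt}) carries over to the measure $S$. Fix $N$ and $R$, and consider only those $g$ of initial width at most $R'$, with $R'$ small. Project the centered output $\ln\bar g(t)$ onto the convex set of centered vectors of range at most $R'$. The resulting strategy has error at most $\min(V,R'^2)$. This is at most $(1+o(1))NS$ as $R'\to0$, uniformly in $p$, because either $NS\ge R'^2$ or $p$ is nearly flat. Apply Eq.~(\ref{sqrtt}) with $R'$, and let first $t\to\infty$ and then $R'\to0$. For any strategies, even if they depend on the final time,
\begin{equation}\label{Slower}
\liminf_{t\to\infty}\ t\,\sup_g\E S(t)\ge\frac{N-1}N ,
\end{equation}
where the expectation is again taken at fixed $g$.

\subsection{The feedback rule}

The rule of Zhou and Su is $y=NS$, and their simulations use a prefactor $\alpha<1$. It consults the true error, so the preceding lower bound does not apply to it. Their analysis places $\E S(t)$ between orders $t^{-2}$ and $t^{-1}$. We now give the exact answer. Since $NS$ may exceed one far from the flat distribution, we cap $y$ at $1/2$.

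\begin{theorem}\label{thm2}
Fix $N\ge2$, $0<\alpha\le1$, and any initial heights that are not all equal. Let $y=\min(\alpha NS,1/2)$ at every step, and put $\nu=2N/\alpha-N+5$. Then, as $t\to\infty$,
\[
tS(t)\to\frac N{\alpha^2\chi^2_\nu}\ \mbox{ in distribution},\qquad
t\,\E S(t)\to\frac N{\alpha^2(\nu-2)},
\]
where $\chi^2_\nu$ is a chi-squared variable with $\nu$ degrees of freedom. For $\alpha=1$, $t\,\E S(t)\to N/(N+3)$.
\end{theorem}

\begin{proof}
In this proof constants may depend on $N$, $\alpha$ and the initial heights, and $\Delta$ denotes the change in one step. Let $D=-\av{\ln Np}\ge0$, which is a multiple of the convergence measure of Refs.~\onlinecite{ZB} and \onlinecite{ZS}. Near the flat distribution, $V$, $NS$ and $2D$ agree up to factors $1+O(\sqrt V)$. It follows that $S\le CD$ and $y\ge c\min(D,1)$ everywhere.

By Eq.~(\ref{update}), $\Delta D=\gamma/N+\ln(1-yp_I)$. Since $\gamma-y\le4y^2/5$ for $y\le1/2$, and $NS\ge y$,
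\begin{equation}\label{Ddrift}
\E_t\Delta D\le\frac{\gamma-y-yNS}N\le-c\min(D^2,1),\qquad|\Delta D|\le C\min(D^{3/2},1).
\end{equation}
The second bound comes from $\Delta D=y(1/N-p_I)+O(y^2)$.

No step lands exactly on the flat distribution. Such a step would have to start from a $p$ proportional to a permutation of $(f,1,\dots,1)$. There
\[
NS=\frac{(N-1)(f-1)^2}{(N-1+f)^2}\le\frac{(f-1)^2}{4f}<y,
\]
which contradicts $y\le NS$. Hence $cD\le D'\le CD$. For small and for large $D$ this follows from Eq.~(\ref{Ddrift}), and in between it follows from continuity and compactness.

We next prove uniform integrability. Let $F(D)=D^{1+\eta}e^{\eta D}$ with $0<\eta\le1$. Its derivatives satisfy $F''\le2\eta(1+1/D)F'$. Between $D$ and $D'$, the value of $F''$ changes by a bounded factor, uniformly in $\eta$. Taylor's formula and Eq.~(\ref{Ddrift}) give
\[
\E_t\Delta F\le-(c-C\eta)F'(D)\min(D^2,1).
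\]
Fix $\eta$ small, and put $\beta=(2+\eta)/(1+\eta)$. The right side is then at most $-c\min(F^\beta,F)\le-c\psi(F)$, where $\psi(u)=\int_0^u\min(v^{\beta-1},1)\,dv$ is convex. By Jensen's inequality, $\E F$ decreases in each step by at least $c\psi(\E F)$. Therefore $\E F=O(t^{-1/(\beta-1)})=O(t^{-1-\eta})$. Thus $tS(t)$ is bounded in $L^{1+\eta}$, and $V(t)\to0$ in probability.

To identify the limit we compute the moments of $U=1/V$, following Lamperti's method for processes with asymptotically small drift \cite{Lamperti}. We have exactly
\[
\Delta V=\frac{2\gamma z_I}N+\frac{N-1}{N^2}\gamma^2 .
\]
For small $V$, $\gamma=\alpha V+O(V^{3/2})$, $\E_tz_I=-V+O(V^{3/2})$ and $\E_tz_I^2=V+O(V^{3/2})$. Hence $\Delta V=O(V^{3/2})$, and
\begin{eqnarray*}
\E_t\Delta V&=&-\frac{\alpha^2}{N^2}(\nu-4)V^2+O(V^{5/2}),\\
\E_t(\Delta V)^2&=&\frac{4\alpha^2}{N^2}V^3+O(V^{7/2}).
\end{eqnarray*}
Expanding $V^{-k}$ to second order gives, for each integer $k\ge1$ and small $V$,
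\begin{equation}\label{moments}
\E_t\Delta(U^k)=kU^{k-1}\left[\frac{\alpha^2}{N^2}(\nu+2k-2)+O(\sqrt V)\right].
\end{equation}
When $V$ is bounded away from zero, both $U$ and $U'$ are bounded, because $D'\ge cD$. The total remainder in Eq.~(\ref{moments}) is therefore $O(\min(\sqrt V,1))$ everywhere for $k=1$, and $O(1+U^{k-3/2})$ for $k\ge2$.

For $k=1$ the expected remainder tends to zero. For $k\ge2$, if $\E U^{k-1}=O(t^{k-1})$, it is $o(t^{k-1})$ by Jensen's inequality. Summing over time and using induction on $k$, we obtain
\[
\E\left[(U(t)/t)^k\right]\to(\alpha/N)^{2k}\,\nu(\nu+2)\cdots(\nu+2k-2).
\]
These are the moments of $(\alpha/N)^2\chi_\nu^2$, and they determine its law. So $U(t)/t$ converges to this law. Since $NS/V\to1$ in probability, the first assertion follows. The second follows from uniform integrability and $\E[1/\chi_\nu^2]=1/(\nu-2)$.
\end{proof}

\section{Conclusions and Discussions}
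\label{sec4}

In the model of Zhou and Su, the cost of estimating a density of states is, to leading order, $N/\epsilon^2$ steps for the statistical error plus $N\ln R/\ln N$ steps for the search. The ordinary WL update attains this cost with a suitable modification factor. More elaborate updates or analyses of the same record can improve only the lower-order terms.

The advice of Ref.~\onlinecite{ZS} against an exponential reduction of $\ln f$ fits the final stage, but does not extend to the search. There our $\ln f$ starts very large and falls by a factor of about $N/\ln^2N$ in each sweep. Large factors cannot be avoided. If $\lfloor N/2\rfloor$ of the $\ln g_i$ equal $R$ and the rest vanish, then $\av{|z|}\ge4R/9$ initially, and a step with $\ln f\le1$ changes this quantity by at most $2/N$. Any rule with $\ln f\le1$ thus needs of order $NR$ steps in the worst case. When $R$ is proportional to $N$, as it is for the Ising model, this is of order $N^2$, whereas Theorem~\ref{thm1} gives order $N$ at fixed accuracy.

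Equations~(\ref{sqrtt}) and (\ref{Slower}) prove, in the worst-case sense, the suggestion of Ref.~\onlinecite{ZS} that an error smaller than order $1/\sqrt t$ requires external information. Theorem~\ref{thm2} shows that the feedback rule gains little from having such information. It keeps the same exponent, and lowers the constant in $\E S$ only from $(N-1)/N$ to $N/(N+3)$. No lower bound can cover all rules that know $p(t)$. The double sweep in Lemma~\ref{polish}, with a large $H$ and a suitable shift $v$, would let such a rule equalize the heights exactly in $2N$ steps, with probability as close to one as desired.

Our results concern exact draws from the biased distribution, of which only the bin is recorded. A local Metropolis walk need not equilibrate quickly under the large lifts used in the search. Methods that also record microscopic configurations or proposed moves have information that our lower bound does not take into account. Finding the analogue of Eq.~(\ref{main}), with its constants, for such samplers is a problem that we have not addressed.

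\begin{thebibliography}{99}
\bibitem{WL} F. Wang and D. P. Landau, Phys. Rev. Lett. {\bf 86}, 2050 (2001); Phys. Rev. E {\bf 64}, 056101 (2001).
\bibitem{ZB} C. Zhou and R. N. Bhatt, Phys. Rev. E {\bf 72}, 025701(R) (2005).
\bibitem{BP} R. E. Belardinelli and V. D. Pereyra, Phys. Rev. E {\bf 75}, 046701 (2007); J. Chem. Phys. {\bf 127}, 184105 (2007).
\bibitem{ZS} C. Zhou and J. Su, {\it Optimal modification factor and convergence of the Wang-Landau algorithm}, arXiv:0810.0158 (2008).
\bibitem{LLC} F. Liang, C. Liu, and R. J. Carroll, J. Am. Stat. Assoc. {\bf 102}, 305 (2007).
\bibitem{Fort} G. Fort, B. Jourdain, E. Kuhn, T. Leli\`evre, and G. Stoltz, Math. Comp. {\bf 84}, 2297 (2015); arXiv:1207.6880.
\bibitem{Tan} Z. Tan, J. Comput. Graph. Stat. {\bf 26}, 54 (2017).
\bibitem{Zhang} C. Zhang, J. A. Drake, J. Ma, and B. M. Pettitt, J. Chem. Phys. {\bf 147}, 174105 (2017).
\bibitem{DL} C. Dai and J. S. Liu, Phys. Rev. E {\bf 101}, 033301 (2020).
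\bibitem{Morris} J. X. Morris {\it et al.}, {\it Language model inversion}, arXiv:2311.13647 (2023).
\bibitem{Carlini} N. Carlini {\it et al.}, {\it Stealing part of a production language model}, Proceedings of the 41st International Conference on Machine Learning (2024); arXiv:2403.06634.
\bibitem{PTW} Y. Peres, K. Talwar, and U. Wieder, Random Struct. Algorithms {\bf 47}, 760 (2015).
\bibitem{Yellott} J. I. Yellott, J. Math. Psychol. {\bf 15}, 109 (1977).
\bibitem{GL} R. D. Gill and B. Y. Levit, Bernoulli {\bf 1}, 59 (1995).
\bibitem{Lamperti} J. Lamperti, J. Math. Mech. {\bf 11}, 749 (1962).
\end{thebibliography}

\end{document}
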